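# A SHARP CONDITION ON THE WEIGHTS IN THE GENERAL PROXIMAL-POINT ALGORITHM WITH SUMMABLE VISCOSITY

Claude

*Autonomous unpublished manuscript*

We study the algorithm of Eslamian and Vahidi for the subdifferentials of infinitely many even convex functions, with summable viscosity parameters and with steps bounded above and away from zero. Suppose that the $i$th weight varies in a prescribed interval $[a_i,b_i]$. Under two regularity assumptions on these intervals, strong convergence is guaranteed if and only if $\sum_i a_i/(b_i+b_{i+1}+\cdots)=\infty$. We obtain the exact criterion for a whole scale of smaller classes, the smallest of which includes projections onto symmetric convex sets. Examples with two operators show that neither the upper bound on the steps nor the restriction to subdifferentials can be omitted.

## 1. Introduction

Let $A$ be a maximal monotone operator in a real Hilbert space $H$, and let $J_r^A=(I+rA)^{-1}$, $r>0$, be its resolvent. If $A$ has a zero and $\inf r_n>0$, the proximal-point algorithm

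$$x_{n+1}=J_{r_n}^Ax_n \tag{1.1}$$

converges weakly to a zero, by a theorem of Rockafellar [1]. Güler [2] showed that norm convergence can fail. It can be restored by adding an anchor or a viscosity term (see [3, 4]). For operators $A_1,A_2,\dots$ with $Z=\bigcap_iA_i^{-1}(0)\ne\varnothing$, Eslamian and Vahidi [5] proposed the scheme

$$y_n=\alpha_{n,0}x_n+\sum_{i\ge1}\alpha_{n,i}J_{r_n}^{A_i}x_n,\qquad x_{n+1}=\beta_n\gamma f(x_n)+(I-\beta_nB)y_n. \tag{1.2}$$

Here $f$ is a contraction, $B$ is a strongly positive bounded linear operator, $\gamma>0$ is sufficiently small, and the positive weights $\alpha_{n,i}$, $i\ge0$, add up to one. Their strong convergence theorem assumes that

$$\beta_n\to0,\qquad \sum\beta_n=\infty,\qquad \liminf r_n>0,\qquad \liminf_n\alpha_{n,0}\alpha_{n,i}>0\quad(i\ge1).$$

We ask when the condition $\sum\beta_n=\infty$ can be removed. Without it, the limit may depend on $x_0$, so the question concerns strong convergence to some point of $Z$.

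A restriction on the operators is needed. Starting from Hundal's example [6], Bauschke, Matoušková, and Reich [7] found two convex sets for which averaged projections do not converge in norm. The classical remedy is symmetry. Bruck [8] proved strong convergence for the gradient flow of an even convex function. Brézis and Lions [9] treated (1.1) for odd operators, and Baillon, Bruck, and Reich [10] treated the iterates of an odd averaged mapping. The last result covers (1.2) for odd operators when $\beta_n=0$ and the weights and steps are constant.

The closest work with varying operators concerns linear products. Sakai [11] proved strong convergence of quasi-periodic products of finitely many orthogonal projections, whereas arbitrary products can diverge [12, 13]. Ando, Miyamoto, and Ozawa [14] proved it for products of a decreasing sequence of positive contractions. For countably many projections, Eskandari and Moslehian [15, 16] obtained weak convergence under recurrence conditions and strong convergence under further hypotheses. These results do not say how much the weights in (1.2) may vary.

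In the present paper, we answer this question for weights satisfying

$$0<a_i\le\alpha_{n,i}\le b_i\quad(n\ge0,\ i\ge1),\qquad\text{where}\quad\sum_{i\ge1}b_i<1. \tag{1.3}$$

All such weights are admissible in [5]. Let $1\le q\le2$, and let $A_i=\partial\varphi_i$, where the $\varphi_i$ are even convex functions with $\varphi_i(0)=0$ and $\varphi_i(sx)\le s^q\varphi_i(x)$ for $0<s\le1$. Put

$$t_i=\sum_{k\ge i}b_k,\qquad S_q=\sum_{i\ge1}\frac{b_i}{t_i}\Big(\frac{a_i}{b_i}\Big)^{1/q}. \tag{1.4}$$

Assume that $a_i/b_i$ is nonincreasing, that $\inf t_{i+1}/t_i>0$, and that the steps are bounded above and away from zero. We prove that strong convergence with summable $\beta_n$ is guaranteed if and only if $S_q=\infty$. When $S_2<\infty$, it can fail even for projections onto subspaces, with every weight eventually constant.

In the convergence proof, we compare all increments with one well-chosen late iterate, an idea that goes back to [8, 11]. Our counterexamples move through successive quarter turns, as do those in [6, 12, 13]. The main difficulty is to make each turn with the least loss of norm that the weights allow. For this purpose, we split a rotation according to the binary digits of its angle, a device familiar from computer arithmetic [17].

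## 2. Preliminaries

For $1\le q\le2$, let $\mathcal E_q$ be the class of even, convex, lower semicontinuous functions $\varphi\colon H\to[0,\infty]$ such that

$$\varphi(0)=0,\qquad \varphi(sx)\le s^q\varphi(x)\quad(0<s\le1).$$

Up to an additive constant, every proper even convex lower semicontinuous function belongs to $\mathcal E_1$. The class $\mathcal E_2$ contains the closed nonnegative quadratic forms and the indicators of nonempty closed convex sets $C=-C$.

For $\varphi\in\mathcal E_q$, consider the Moreau envelope

$$g_r^\varphi(x)=\min_y\Big\{r\varphi(y)+\tfrac12\|x-y\|^2\Big\}.$$

It is convex and Fréchet differentiable, and its gradient $I-J_r^{\partial\varphi}$ is nonexpansive [18, Chap. 12]. Since $s^2\le s^q$ for $0<s\le1$, we have $g_r^\varphi\in\mathcal E_q$. The definition also gives

$$g_r^\varphi\le r\varphi,\qquad g_r^\varphi\le\tfrac12\|\cdot\|^2,\qquad g_r^\varphi\le\max\{1,r/r'\}\,g_{r'}^\varphi. \tag{2.1}$$

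If $\psi\le\varphi$ is convex and $p\in\partial\psi(x)$, then replacing $\varphi(y)$ by $\psi(x)+\langle p,y-x\rangle$ gives

$$g_r^\varphi(x)\ge r\psi(x)-\tfrac12r^2\|p\|^2. \tag{2.2}$$

For $A_i=\partial\varphi_i$ with $\varphi_i\in\mathcal E_q$, the first equation in (1.2) reads

$$y_n=x_n-\nabla F_n(x_n),\qquad F_n=\sum_{i\ge1}\alpha_{n,i}g_{r_n}^{\varphi_i}. \tag{2.3}$$

Suppose that $\inf_n\alpha_{n,i}>0$ for each $i$ and that $r=\inf r_n>0$. Then

$$F_n(z_n)\to0\quad\Longrightarrow\quad\text{all weak cluster points of }\{z_n\}\text{ lie in }Z. \tag{2.4}$$

Indeed, by weak lower semicontinuity, every $g_r^{\varphi_i}$ attains its minimum value zero at such a point.

In the following lemmas, $\{F_n\}$ is any sequence of differentiable functions in $\mathcal E_q$ with nonexpansive gradients, and $T_n=I-\nabla F_n$. The first lemma is standard.

**Lemma 2.1.** *For all $x,v\in H$,*

$$\|T_nx-v\|^2\le\|x-v\|^2+2F_n(v)-2F_n(T_nx).$$

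*In particular, $0\le2F_n(T_nx)\le\|x\|^2-\|T_nx\|^2$.*

**Proof.** Add the descent inequality $F_n(T_nx)\le F_n(x)-\frac12\|\nabla F_n(x)\|^2$ to the convexity inequality $F_n(x)\le F_n(v)+\langle\nabla F_n(x),x-v\rangle$.

**Lemma 2.2.** *Let $0<\lambda_m\le1$ and $\tau_m\ge0$ satisfy $\sum\lambda_m/m=\infty$ and $m\tau_m\to0$. Suppose that, for all large $m$,*

$$F_n(x)\le\lambda_m^{-q}F_m(x)+\tau_m\|x\|^2\qquad(n\le m,\ x\in H).$$

*Then every sequence with $x_{n+1}=T_nx_n$ for $n\ge n_0$ converges strongly.*

**Proof.** We may take $n_0\ge1$. Put $M=\|x_{n_0}\|^2$ and $d_n=\|x_n\|^2-\|x_{n+1}\|^2$. By Lemma 2.1, $2F_n(x_{n+1})\le d_n$ and $\sum_{n\ge n_0}d_n\le M$.

Let $m$ be large, $n_0\le n\le m$, and $0<s\le1$. Apply Lemma 2.1 with $v=-sx_{m+1}$. Since $F_n\in\mathcal E_q$, we get

$$2\langle x_{n+1}-x_n,x_{m+1}\rangle\le\frac{d_n}s+2s^{q-1}F_n(x_{m+1})\le\frac{d_n}s+s^{q-1}\lambda_m^{-q}d_m+2M\tau_m.$$

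For $s=\min\{1,\lambda_m\sqrt{m/n}\}$, the right-hand side is at most

$$d_n+\lambda_m^{-1}\Big(\sqrt{n/m}\,d_n+\sqrt{m/n}\,d_m\Big)+2M\tau_m.$$

We sum over $k\le n\le m$ and use the identity

$$\|x_k-x_{m+1}\|^2=\sum_{n=k}^md_n+2\langle x_{m+1}-x_k,x_{m+1}\rangle.$$

For $n_0\le k\le m$, this yields

$$\|x_k-x_{m+1}\|^2\le2\sum_{n\ge k}d_n+\frac{E_m}{\lambda_m}+2Mm\tau_m,\qquad E_m=\sum_{n=n_0}^m\sqrt{\frac nm}\,d_n+2md_m. \tag{2.5}$$

Since $\sum_{m\ge n}m^{-3/2}\le3n^{-1/2}$, we have $\sum E_m/m\le5M$. Hence $E_m/\lambda_m\to0$ along a subsequence, which does not depend on $k$. Passing to the limit along it in (2.5), we obtain

$$\|x_k-x_l\|\le\Big(2\sum_{n\ge k}d_n\Big)^{1/2}+\Big(2\sum_{n\ge l}d_n\Big)^{1/2}.$$

Thus $\{x_n\}$ is a Cauchy sequence. Lemma 2.2 is proved.

We next describe the path that our counterexamples follow. Let $\{e_j\}_{j\ge j_0}$ be an orthonormal sequence, and write

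$$\xi_j(x)=\langle x,e_j\rangle+\mathrm i\langle x,e_{j+1}\rangle\in\mathbb C.$$

Divide the times $n=0,1,\dots$ into consecutive finite intervals, called *stages* $j_0,j_0+1,\dots$. Choose increments $\Delta_n>0$ whose sum over each stage is $\pi/2$. For $n$ in stage $j$, let $\vartheta_n$ be the sum of the preceding increments in that stage, and put

$$u_n=\cos\vartheta_n\,e_j+\sin\vartheta_n\,e_{j+1}. \tag{2.6}$$

These unit vectors tend weakly to zero.

**Lemma 2.3.** *Let $h_n\in H$ and $\varepsilon_j>0$. Suppose that, for each $n$ in stage $j$, we have $\Delta_n\le\varepsilon_j$ and*

*(i) $F_n(u_n+h_n)\le\varepsilon_j\Delta_n$;*

*(ii) $\Delta_n\,|\operatorname{Im}(e^{-\mathrm i\vartheta_n}\xi_j(x))|\le F_n(x)+\varepsilon_j\Delta_n$ whenever $\|x\|\le1$.*

*If $x_0=u_0$ and $x_{n+1}=T_nx_n$, then*

$$\sup_n\|x_n-u_n\|^2\le8\sum_{j\ge j_0}\varepsilon_j+4W,\qquad W=\|h_0\|+\sum_n\|h_{n+1}-h_n\|.$$

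**Proof.** Note that $\|x_n\|\le1$. Lemma 2.1 with $v=u_n+h_n$ gives

$$\|x_{n+1}-u_n\|^2\le\|x_n-u_n\|^2+2\langle x_{n+1}-x_n,h_n\rangle+2\varepsilon_j\Delta_n-2F_n(x_{n+1}).$$

The derivative of $\langle x,\cos\vartheta\,e_j+\sin\vartheta\,e_{j+1}\rangle$ in $\vartheta$ is $\operatorname{Im}(e^{-\mathrm i\vartheta}\xi_j(x))$. By Taylor's formula and (ii),

$$\|x_{n+1}-u_{n+1}\|^2-\|x_{n+1}-u_n\|^2=2\langle x_{n+1},u_n-u_{n+1}\rangle\le2F_n(x_{n+1})+3\varepsilon_j\Delta_n.$$

Add these two inequalities and sum over $n$. Stage $j$ contributes at most $5\pi\varepsilon_j/2\le8\varepsilon_j$, apart from the terms containing $h_n$. Summation by parts bounds every partial sum of $\sum\langle x_{n+1}-x_n,h_n\rangle$ by $2W$. Lemma 2.3 is proved.

## 3. Main Results

In this section, $f$ is a contraction of $H$, $B$ is any bounded linear operator, and $\gamma>0$.

**Theorem 3.1.** *Let $1\le q\le2$, $0<a_i\le b_i$, and $\sum b_i<1$. Define $t_i$ and $S_q$ by (1.4), and assume that*

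*(i) $\{\beta_n\}\subset[0,1)$ and $\sum\beta_n<\infty$;*

*(ii) $0<\inf r_n\le\sup r_n<\infty$;*

*(iii) the sequence $\kappa_i=a_i/b_i$ is nonincreasing.*

*Then the following assertions hold.*

*(a) If $S_q=\infty$, the sequence (1.2) converges strongly to a point of $Z$ for every $x_0\in H$, all $A_i=\partial\varphi_i$ with $\varphi_i\in\mathcal E_q$, and all weights satisfying (1.3).*

*(b) Suppose that $S_q<\infty$ and $\theta=\inf t_{i+1}/t_i>0$. Take $H=\ell^2$, $f=0$, and $B=I$. There are continuous $q$-homogeneous functions $\varphi_i\in\mathcal E_q$, weights satisfying (1.3), and a point $x_0$ such that, for $A_i=\partial\varphi_i$,*

$$Z=\{0\},\qquad x_n\rightharpoonup0,\qquad\inf_n\|x_n\|>0.$$

*Moreover, for each $i$, we have $\alpha_{n,i}=b_i$ for all large $n$. If $q=2$, the $\varphi_i$ can instead be taken to be indicators of closed subspaces.*

**Proof of (a).** For real $u\ge t_1^{-1/2}$, let $N(u)=\max\{i:t_i\ge u^{-2}\}$. Put $\rho=\sup r_n/\inf r_n$. For $i\le N(m)$, we have $\alpha_{n,i}\le\alpha_{m,i}/\kappa_{N(m)}$, while the remaining weights add up to less than $m^{-2}$. By (2.1), the functions (2.3) satisfy

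$$F_n(x)\le\frac{\rho}{\kappa_{N(m)}}F_m(x)+m^{-2}\|x\|^2.$$

The function $\kappa_{N(u)}$ is nonincreasing, and

$$\int_{t_1^{-1/2}}^\infty\kappa_{N(u)}^{1/q}\,\frac{du}u=\frac12\sum_i\kappa_i^{1/q}\log\frac{t_i}{t_{i+1}}\ge\frac12S_q=\infty.$$

Hence Lemma 2.2 applies with $\lambda_m=(\kappa_{N(m)}/\rho)^{1/q}$ and $\tau_m=m^{-2}$.

Now consider (1.2). We have $\|y_n\|\le\|x_n\|$ and $\|x_{n+1}-y_n\|\le C\beta_n(1+\|x_n\|)$ for some constant $C$. By (i), $\{x_n\}$ is bounded and $\sum\|x_{n+1}-y_n\|<\infty$.

The maps $T_n$ are nonexpansive. Therefore, the unperturbed orbit that starts from $x_k$ at time $k$ stays within $\sum_{l\ge k}\|x_{l+1}-y_l\|$ of $x_n$ for all $n\ge k$. Each of these orbits converges, so $\{x_n\}$ is a Cauchy sequence. Finally, $2F_n(y_n)\le\|x_n\|^2-\|y_n\|^2\to0$, and the limit belongs to $Z$ by (2.4).

**Proof of (b).** Put $p_n=\prod_{k<n}(1-\beta_k)$, so that $\inf p_n>0$. For a $q$-homogeneous function $\varphi$, including the indicator of a subspace,

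$$p^{-1}J_r^{\partial\varphi}(px)=J_{rp^{q-2}}^{\partial\varphi}(x)\qquad(p>0).$$

Thus $x_n/p_n$ satisfies (1.2) with zero viscosity and with steps $r_np_n^{q-2}$, which again satisfy (ii). We may therefore assume that $\beta_n=0$.

*Step 1. Grouping the weights.* For $k\ge0$, let $i_k$ be the least index with $t_{i_k}\le\theta^{2k}t_1$. Then $t_{i_k}\ge\theta^{2k+1}t_1$. The groups $G_k=\{i:i_k\le i<i_{k+1}\}$ therefore satisfy

$$w_k:=\sum_{i\in G_k}b_i\ge(1-\theta)\theta^{2k+1}t_1,\qquad\sum_{i\in G_k}\frac{b_i}{t_i}\ge\theta(1-\theta). \tag{3.1}$$

The numbers $\sigma_k=\kappa_{i_k}^{1/q}$ are nonincreasing. They are summable, because $\theta(1-\theta)\sum_k\sigma_{k+1}\le S_q$.

We use a single function for all indices in a group. At each time, a group is either *on*, with all its weights equal to $b_i$, or *off*, with all its weights equal to $a_i$. Write its total weight as $\omega_{n,k}w_k$. Then $\omega_{n,k}=1$ if the group is on, and $\omega_{n,k}\le\sigma_k^q$ if it is off.

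Choose powers of two $\delta_j=2^{-m_j}$ such that

$$\sigma_j+j^{-2}\le\delta_j<2(\sigma_j+j^{-2}).$$

Then $\sum\delta_j<\infty$, and $1\le m_j\le2\log_2j$ for large $j$. Fix an integer $\Gamma>\theta^{-4}$, and put

$$c_-=\min\{\inf r_n,\tfrac18\},\qquad c_+=\max\{\sup r_n,1\},\qquad D_j=\frac\pi2\Gamma^{-j},\qquad\mu_j=\frac4{c_-}\delta_j^{1-q}D_j.$$

Below, $j\ge j_0$, where $j_0$ is sufficiently large. No constant depends on $j_0$.

*Step 2. The operators.* Let $H_0$ be the real Hilbert direct sum of a space with orthonormal basis $\{e_j\}_{j\ge j_0}$ and the spaces $\mathbb C^{m_j}$, $j\ge j_0$. Put $\xi_{j,0}=\xi_j$. For $1\le l\le m_j$, let $\xi_{j,l}(x)$ be $\delta_j^{-3}$ times the $l$th coordinate of $x$ in $\mathbb C^{m_j}$.

The *links of level $j$* are the $2m_j+1$ real-linear maps

$$L_{j,l,s}=2^{l/2}\Big(\xi_{j,l}-\exp(-\mathrm is\pi2^{-l-1})\,\xi_{j,l-1}\Big)\quad(1\le l\le m_j,\ s\in\{0,1\}),\qquad L_{j,*}=\operatorname{Im}\xi_{j,m_j}.$$

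Their norms are at most $2\delta_j^{-7/2}\le j^8$. Denote the level of a link $L$ by $j(L)$.

Assign to the links of level $j$ distinct group numbers $k(L)$ with

$$j<k(L)\le2j,\qquad k(L)\equiv j\pmod2. \tag{3.2}$$

This is possible because $m_j\le2\log_2j$. For $i\in G_k$, define

$$\varphi_i(x)=\Phi_k(x):=\frac1{w_k}\sum_{k(L)=k}\mu_{j(L)}|Lx|^q.$$

The sum is finite, and may be empty. If all links vanish at $x$, then $L_{j,1,0}x=L_{j,1,1}x$ gives $\xi_{j,0}(x)=0$, and hence $\xi_{j,l}(x)=0$ for every $l$. Thus $Z=\{0\}$.

We need two estimates for $F_n$. By (2.1),

$$F_n(x)\le c_+\sum_L\omega_{n,k(L)}\,\mu_{j(L)}|Lx|^q\qquad(x\in H_0). \tag{3.3}$$

If $L$ has level $j$ and its group is on, then

$$F_n(x)\ge c_-\mu_j|Lx|^q-\delta_jD_j\qquad(\|x\|\le1). \tag{3.4}$$

To see this, put $k=k(L)$ and apply (2.2) to $\psi=w_k^{-1}\mu_j|L\cdot|^q\le\Phi_k$. On the unit ball, the subgradients of $\psi$ have norm at most $2w_k^{-1}\mu_jj^{16}$. After multiplication by $w_k$, the error in (2.2) is at most

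$$2c_+^2w_k^{-1}\mu_j^2j^{32}=O\big(j^{36}\theta^{-4j}D_j^2\big),$$

by (3.1) and (3.2). Since $\Gamma>\theta^{-4}$, this is less than $\delta_jD_j$ for large $j$.

*Step 3. The variant with subspaces.* Let $q=2$. Enlarge $H_0$ by one complex coordinate $z_L$ for each link, and let the links act on the $H_0$ component. For $i\in G_k$, let $\varphi_i$ be the indicator of $V_k$, where $V_0=\{(x,z):z=0\}$ and

$$V_k=\Big\{(x,z):z_L=\sqrt{\mu_{j(L)}/w_k}\;Lx\ \text{ whenever }k(L)=k\Big\}\qquad(k\ge1).$$

Again $Z=\{0\}$. The envelopes are $g_k=\frac12\operatorname{dist}^2(\cdot,V_k)$, and $g_k(x,0)\le\frac12\Phi_k(x)$. This gives (3.3).

Let $L$ have level $j$ and group number $k$. For large $j_0$, we have $\mu_j\|L\|^2\le w_k\le w_0$. The map $z_L-\sqrt{\mu_j/w_k}\,Lx$ then has norm at most $\sqrt2$ and vanishes on $V_k$. Consequently,

$$\frac{\mu_j}{w_k}|Lx|^2\le2|z_L|^2+2\Big|z_L-\sqrt{\mu_j/w_k}\,Lx\Big|^2\le4g_0(x,z)+8g_k(x,z).$$

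If $G_0$ and $G_k$ are on, it follows that $\mu_j|Lx|^2\le8F_n(x,z)$. The group $G_0$ will always be on, so (3.4) holds on the unit ball of the enlarged space. The rest of the proof applies to both variants.

*Step 4. The choice of weights.* Let stage $j$ consist of $\Gamma^j$ steps, each with $\Delta_n=D_j$. Fix $n$ in this stage and write $m=m_j$. Let $s_1,\dots,s_m$ be the first $m$ binary digits of $2\vartheta_n/\pi\in[0,1)$, using terminating expansions when possible. Put

$$\phi_l=\frac\pi2\sum_{\nu=1}^ls_\nu2^{-\nu}\qquad(0\le l\le m).$$

Then $|\vartheta_n-\phi_m|\le2\delta_j$.

Call $L_{j,*}$ and the links $L_{j,l,s_l}$ *active*. At time $n$, switch on their groups and all $G_k$ with $k<j$. Switch off all other groups. Every group is then on from some time onward. By (3.2), the groups of the inactive links of level $j$, and of all links of levels $j\pm1$, are off.

We verify condition (ii) of Lemma 2.3. Let $\|x\|\le1$, and let $\ell$ be the largest value of $|Lx|$ over the active links. Then

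$$\big|e^{\mathrm i\phi_l}\xi_{j,l}(x)-e^{\mathrm i\phi_{l-1}}\xi_{j,l-1}(x)\big|\le2^{-l/2}\ell.$$

Summing over $l$ gives $|\xi_{j,m}(x)-e^{-\mathrm i\phi_m}\xi_j(x)|\le3\ell$. Since $|\operatorname{Im}\xi_{j,m}(x)|\le\ell$ and $\ell\le\delta_j+\delta_j^{1-q}\ell^q$, we get

$$|\operatorname{Im}(e^{-\mathrm i\vartheta_n}\xi_j(x))|\le4\ell+2\delta_j\le4\delta_j^{1-q}\ell^q+6\delta_j.$$

By (3.4), condition (ii) holds whenever $\varepsilon_j\ge7\delta_j$.

For condition (i), let $h_n$ be the vector in the summand $\mathbb C^{m_j}$ with coordinates $\delta_j^3e^{\mathrm i(\vartheta_n-\phi_l)}$. For $v=u_n+h_n$, we have $\xi_{j,l}(v)=e^{\mathrm i(\vartheta_n-\phi_l)}$ for $0\le l\le m$. Hence

$$L_{j,l,s_l}v=0,\qquad|L_{j,*}v|\le2\delta_j,\qquad|L_{j,l,1-s_l}v|\le2\cdot2^{-l/2}.$$

At each of the levels $j\pm1$, only the two links with $l=1$ can be nonzero at $v$, and their moduli are at most $\sqrt2$. All links of the remaining levels vanish at $v$.

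If a link of level $j'$ has its group off, its factor $\omega$ in (3.3) is at most $\delta_{j'}^q$. Since $\sum_l2^{-lq/2}<\infty$, we obtain

$$F_n(v)\le C\sum_{|j'-j|\le1}\mu_{j'}\delta_{j'}^q\le C'(\delta_{j-1}+\delta_j+\delta_{j+1})D_j.$$

Thus Lemma 2.3 applies with $\varepsilon_j=C''(\delta_{j-1}+\delta_j+\delta_{j+1})$.

*Step 5. Conclusion.* In stage $j$, we have $\|h_n\|=\delta_j^3\sqrt{m_j}\le\delta_j^2$. As long as the digits do not change, $\|h_{n+1}-h_n\|\le\delta_j^2D_j$. The string of digits changes at most $\delta_j^{-1}-1$ times. Including its two ends, the stage therefore contributes at most $2\delta_j^2+2\delta_j\le4\delta_j$ to $W$.

For $x_0=e_{j_0}$, Lemma 2.3 now gives

$$\sup_n\|x_n-u_n\|^2\le C\sum_{j\ge j_0-1}\delta_j.$$

Choose $j_0$ so that the right-hand side is at most $1/4$. Then $\|x_n\|\ge1/2$ for all $n$. On the other hand, $F_n(x_{n+1})\to0$ by Lemma 2.1, so (2.4) gives $x_n\rightharpoonup0$.

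Theorem 3.1 is proved.

**Corollary 3.1.** *Assume conditions (i) and (ii) of Theorem 3.1. Let $p\ge0$, and let either*

$$b_i=2^{-i-1},\quad a_i=\frac{b_i}{i^p},\qquad\text{or}\qquad b_i=\frac1{(i+1)(i+2)},\quad a_i=\frac{b_i}{\log^p(i+2)}.$$

*In $\ell^2$, strong convergence of (1.2) is guaranteed for all $\varphi_i\in\mathcal E_q$ and all weights satisfying (1.3) if and only if $p\le q$. In particular, the exact range is $p\le1$ for even convex functions. It is $p\le2$ both for projections onto symmetric closed convex sets and for projections onto closed subspaces.*

**Proof.** In the two cases, $b_i/t_i$ equals $1/2$ and $1/(i+2)$, respectively. Hence $\theta>0$, and $S_q=\infty$ exactly when $p\le q$.

We finally consider (1.2) for finite families. The next result shows that the upper bound on the steps and the restriction to subdifferentials cannot be omitted, even for two linear resolvents.

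**Theorem 3.2.** *(a) Let $A_i=\partial\varphi_i$ with $\varphi_i\in\mathcal E_q$, $1\le i\le N$. Assume that $\inf_{n,i}\alpha_{n,i}>0$, $\inf r_n>0$, $\beta_n\ge0$, and $\sum\beta_n<\infty$. If $\{r_n\}$ is nondecreasing or $r_n=O(\log^qn)$, then (1.2) converges strongly to a point of $Z$.*

*In (b) and (c), let $H=\ell^2$, $N=2$, and $\beta_n=0$.*

*(b) For any constant positive weights, there are a bounded positive self-adjoint operator $A_1$, the normal cone operator $A_2$ of a closed subspace, and steps with $r_n\to\infty$ and $\log r_n=O((\log n)^{3/4})$, such that $Z=\{0\}$ and (1.2) fails to converge strongly for some $x_0$.*

*(c) Let $r_n=1$. Let $(\alpha_1,\alpha_2)$ and $(\alpha_1',\alpha_2')$ be nonproportional pairs of positive numbers, each with sum less than one. There are bounded skew-adjoint operators $A_1,A_2$ with $Z=\{0\}$, and a sequence of weights using only these two pairs, such that (1.2) fails to converge strongly for some $x_0$.*

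**Proof.** (a) Put $a=\inf_{n,i}\alpha_{n,i}$. By (2.1),

$$F_n\le a^{-1}\max_{k\le m}(r_k/r_m)\,F_m\qquad(n\le m).$$

Lemma 2.2 applies with $\tau_m=0$ and with $\lambda_m$ constant or proportional to $1/\log m$. The rest is as in Theorem 3.1(a).

In (b) and (c), it suffices to obtain $\|x_n-u_n\|\le1/2$ for a path (2.6). Indeed, a strong limit $x$ would give $\|x_n-u_n\|^2\to\|x\|^2+1$.

(b) Let $H_0$ have the orthonormal basis $\{e_j\}_{j\ge j_0}$. For $\nu=(j,k)$ with $0\le k<j^2$, put

$$L_\nu=\operatorname{Im}\big(e^{-\mathrm i\pi k/(2j^2)}\xi_j\big),\qquad\eta_\nu=\begin{cases}jk+j^3,&j\text{ even},\\ jk+10j^3,&j\text{ odd},\end{cases}\qquad\rho_\nu=4^{\eta_\nu},\qquad c_\nu=2^{\eta_\nu-j^4}.$$

Note that $\sum_\nu\sqrt{c_\nu}\to0$ as $j_0\to\infty$. Enlarge $H_0$ by real coordinates $z_\nu$. Let $A_1(x,z)=(0,(z_\nu/\rho_\nu)_\nu)$, and let $A_2$ be the normal cone operator of

$$V=\{(x,z):z_\nu=\sqrt{c_\nu}\,L_\nu x\text{ for all }\nu\}.$$

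Then $Z=\{0\}$ and

$$F_n(x,z)=\frac{\alpha_1}2\sum_\nu\frac{r_n}{r_n+\rho_\nu}z_\nu^2+\frac{\alpha_2}2\operatorname{dist}^2((x,z),V).$$

Divide stage $j$ into consecutive parts $\nu=(j,0),\dots,(j,j^2-1)$. Part $\nu$ has $1/c_\nu$ steps, with $r_n=\rho_\nu$ and $\Delta_n=\pi c_\nu/(2j^2)$. In stage $j>j_0$, we have

$$4^{j^3}\le r_n\le4^{11j^3},\qquad n\ge2^{(j-1)^4-11(j-1)^3}.$$

This gives the stated growth of the steps.

Let $n$ belong to part $\nu=(j,k)$, and put $a=\min\{\alpha_1,\alpha_2\}$. Then

$$F_n(x,z)\ge\frac a4\Big(z_\nu^2+(z_\nu-\sqrt{c_\nu}L_\nu x)^2\Big)\ge\frac a8c_\nu(L_\nu x)^2\ge\Delta_n|L_\nu x|-\frac{\pi}{aj^2}\Delta_n.$$

Since $|\vartheta_n-\pi k/(2j^2)|\le\pi/(2j^2)$, condition (ii) of Lemma 2.3 holds with $\varepsilon_j=Cj^{-2}$.

Put $h_n=(0,(\sqrt{c_{\nu'}}L_{\nu'}u_n)_{\nu'})$, so that $u_n+h_n\in V$. Writing $\nu'=(j',k')$, we have

$$F_n(u_n+h_n)\le\sum_{\nu'}c_{\nu'}\min\{1,\rho_\nu/\rho_{\nu'}\}(L_{\nu'}u_n)^2=c_\nu\sum_{\nu'}2^{j^4-j'^4-|\eta_\nu-\eta_{\nu'}|}(L_{\nu'}u_n)^2.$$

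Only the $O(j^2)$ terms with $|j'-j|\le1$ can be nonzero. In the last sum, the term $\nu'=\nu$ is $O(j^{-4})$. Every other term is at most $2^{-j}$. Indeed, $|\eta_\nu-\eta_{\nu'}|\ge j$ if $j'=j$, while for $j'=j\pm1$,

$$|\eta_\nu-\eta_{\nu'}|\ge(8-o(1))j^3,\qquad|j^4-j'^4|=(4+o(1))j^3.$$

Thus condition (i) also holds with $\varepsilon_j=Cj^{-2}$.

Each $L_\nu u_n$ changes during at most three stages, and its total variation is at most $3\pi/2$. Hence $W\le6\sum_\nu\sqrt{c_\nu}$. For large $j_0$, Lemma 2.3 gives $\|x_n-u_n\|\le1/2$.

(c) Let $H$ have the orthonormal basis $\{e_j\}_{j\ge j_0}$. Let stage $j$ have $2^j$ steps, each with increment $D_j=\pi2^{-j-1}$. For $s\in\{0,1\}$, define a skew-adjoint operator $U_s$ by

$$U_se_j=-D_je_{j+1},\qquad U_se_{j+1}=D_je_j\qquad(j\ge j_0,\ j\equiv s\bmod2),$$

and let it vanish on any remaining basis vector. Determine $A_1,A_2$ from

$$\alpha_1A_1+\alpha_2A_2=U_0,\qquad\alpha_1'A_1+\alpha_2'A_2=U_1.$$

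They are bounded and skew-adjoint, hence maximal monotone, and $Z=\ker U_0\cap\ker U_1=\{0\}$.

Use the first pair of weights in even stages and the second pair in odd stages. Denote the resulting nonexpansive maps $x_n\mapsto y_n$ by $T_n$. The vector $A_ie_l$ lies in the span of the neighbours of $e_l$ and has norm at most $C2^{-l}$. Hence $\|A_i^2u_n\|\le C4^{-j}$ in stage $j$. Also,

$$J_1^{A_i}=I-A_i+J_1^{A_i}A_i^2,\qquad\|u_{n+1}-(I-U_{j\bmod2})u_n\|\le D_j^2/2.$$

It follows that $\|T_nu_n-u_{n+1}\|\le C4^{-j}$, with $C$ independent of $j_0$. For $x_0=u_0$ and large $j_0$, we conclude that

$$\|x_n-u_n\|\le C\sum_{j\ge j_0}2^{-j}\le\frac12.$$

Theorem 3.2 is proved.

We have not determined the exact admissible growth of the steps between the bounds in Theorem 3.2(a) and (b), or the exact criterion for the weights when $\inf t_{i+1}/t_i=0$.

## REFERENCES

1. R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, **14**, 877–898 (1976).
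2. O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM J. Control Optim.*, **29**, 403–419 (1991).
3. H. K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.*, **66**, 240–256 (2002).
4. G. Marino and H. K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.*, **318**, 43–52 (2006).
5. M. Eslamian and J. Vahidi, "General proximal-point algorithm for monotone operators," *Ukr. Math. J.*, **68**, No. 11 (2017), DOI 10.1007/s11253-017-1322-x.
6. H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, **57**, 35–61 (2004).
7. H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples," *Nonlinear Anal.*, **56**, 715–738 (2004).
8. R. E. Bruck, "Asymptotic convergence of nonlinear contraction semigroups in Hilbert space," *J. Funct. Anal.*, **18**, 15–26 (1975).
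9. H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel J. Math.*, **29**, 329–345 (1978).
10. J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston J. Math.*, **4**, 1–9 (1978).
11. M. Sakai, "Strong convergence of infinite products of orthogonal projections in Hilbert space," *Appl. Anal.*, **59**, 109–120 (1995).
12. A. Paszkiewicz, "The Amemiya–Ando conjecture falls," arXiv:1203.3354 (2012).
13. E. Kopecká and V. Müller, "A product of three projections," *Studia Math.*, **223**, 175–186 (2014).
14. H. Ando, Y. Miyamoto, and N. Ozawa, "Proof of the Paszkiewicz's conjecture about a product of positive contractions," arXiv preprint (2024).
15. R. Eskandari and M. S. Moslehian, "Convergence of random products of countably infinitely many projections," *J. Approx. Theory*, **317**, 106286 (2026).
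16. R. Eskandari and M. S. Moslehian, "Convergence of random products of projections under infinite-periodic selections," arXiv:2609.13957 (2026).
17. J. E. Volder, "The CORDIC trigonometric computing technique," *IRE Trans. Electron. Comput.*, **EC-8**, 330–334 (1959).
18. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham (2017).
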